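\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}

\title{The Einmahl--Mason theorem under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We settle whether the uniform-in-bandwidth rate of \cite{EM} for kernel density estimators extends, up to logarithms, to geometrically strongly mixing data under their assumptions on the kernel. It does not. A continuous kernel with compact support can give arbitrarily slow convergence, and one with unbounded support can give an inconsistent estimator. We then find the missing term. For a compactly supported kernel with modulus of continuity $\omega$, we prove a maximal inequality that adds $n^{-1}\sum_{k\le n}\omega(e^{-k})$ to the usual rate, at every bandwidth. For $\omega(t)=\log(1/t)^{-\beta}$ the resulting rate is optimal. Finally, we show that uniformity over the bandwidth forces regularity on the kernel. Every compactly supported Einmahl--Mason kernel is Riemann integrable and gives a uniformly consistent estimator. If its translates and dilates form a VC-major class, no additional term is needed, whereas the VC-subgraph property is not enough.
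\end{abstract}

\maketitle

\section{Introduction}

Let $\hat g_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK((X_i-x)/h)$ be the kernel estimator of a bounded density $g$ on the line. For iid data, \cite{EM} showed that, almost surely,
\[
\Delta_n(h)\coloneqq\sup_{x\in\R}|\hat g_{n,h}(x)-\E[\hat g_{n,h}(x)]|=O\left(\sqrt{\frac{\log(1/h)\lor\log\log n}{nh}}\right),
\]
uniformly over $\log(n)/n\le h\le1$. Like \cite{GG}, they require no smoothness of the kernel. Their main assumption is that its translates and dilates have polynomial uniform covering numbers. This paper determines what becomes of their theorem when the data are only strongly mixing, with exponentially decaying coefficients.

We prove three results. The first is a maximal inequality for all continuous, compactly supported kernels that satisfy the Einmahl--Mason conditions. Besides logarithmic factors, it contains a term with no iid counterpart. This term does not depend on the bandwidth, and it involves the kernel at resolutions as fine as $e^{-n}$. The second result shows that the term is really there. Thus the Einmahl--Mason theorem fails under strong mixing, even along a single prescribed bandwidth sequence. The third result describes how far it can fail without continuity. Compactly supported kernels always give uniform consistency, and those that generate a VC-major class attain the iid rate up to logarithms. The reason is that, in the latter case, dilations force the boundaries of all level sets of $K$ to be porous.

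Our starting point is \cite{AP}, who state a maximal inequality under geometric strong mixing in terms of uniform covering numbers alone, and deduce the Einmahl--Mason rate up to a logarithmic factor. Their proof applies a Bernstein inequality to the elements of a cover that depends on the sample. Our second result shows that this step cannot be repaired. Our first and third results give conditions under which the rate that they announce is nevertheless correct.

The other work that we know of assumes more about the kernel or about the dependence. \cite{Liebscher} and \cite{Hansen} obtain uniform rates under strong mixing for kernels with Lipschitz-type regularity. \cite{DKMW} prove a general limit theorem under geometric strong mixing from a bracketing condition. \cite{Yu} and \cite{Escanciano} work under $\beta$-mixing, where coupling with independent blocks is available. Separable VC classes have finite bracketing numbers \citep{AN}, but these may grow arbitrarily fast \citep{vH}, so no rate follows by that route. A qualitative precursor of our third result is the theorem of \cite{Simon} that a closed set whose translates form a VC class has a null boundary.

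Section \ref{sec_ineq} contains the maximal inequality and the lower bound. Section \ref{sec_rigid} removes the continuity assumption. Section \ref{sec_app} derives the exact threshold for logarithmic moduli, and Section \ref{sec_conc} lists what remains open. Proofs are in the appendices.

\section{A maximal inequality for kernel estimators}\label{sec_ineq}

For a sequence $\{X_i\}_{i\in\mathbb N}$ of real random variables, let
\[
\alpha(k)\coloneqq\sup_{t\in\mathbb N}\ \sup_{E\in\sigma(X_1,\dots,X_t),\,E'\in\sigma(X_{t+k},\dots)}|\PP[E\cap E']-\PP[E]\PP[E']|.
\]
Let $\rho(k)$ be the supremum over $t$ of the maximal correlation between the same two $\sigma$-fields, so that $\alpha(k)\le\rho(k)$. Our only assumption on the data is:
\begin{itemize}
\item[(M)] the $X_i$ have a common bounded density $g$, and $\alpha(k)\le e^{-2ck}$ for some $c>0$ and all $k\ge1$.
\end{itemize}
Write $K_{x,h}(y)=K((y-x)/h)$ and $\cK=\{K_{x,h}:x\in\R,\,h>0\}$. We call $K$ an \emph{Einmahl--Mason kernel} if:
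\begin{itemize}
\item[(K1)] $K$ is Borel, bounded and integrable;
\item[(K2)] for some $A,\nu>0$, the covering numbers satisfy $\mathcal N(\epsilon,\cK,L_2(Q))\le A\epsilon^{-\nu}$ for all $\epsilon\in(0,1]$ and all probability measures $Q$;
\item[(K3)] there is a countable $\cK_0\subset\cK$ such that each member of $\cK$ is the pointwise limit of a sequence in $\cK_0$.
\end{itemize}
Condition (K3) holds when $K$ is continuous. Condition (K2) holds when $K$ is bounded and $\cK$ is VC-subgraph, that is, when the sets $\{(y,u):u<f(y)\}$, $f\in\cK$, form a VC class \citep[Theorem 2.6.7]{vdVW}. Put
\[
\omega_K(t)\coloneqq\sup_{|u-u'|\le t}|K(u)-K(u')|,\qquad
r_n(h)\coloneqq\sqrt{\frac{\log(e/h)\log(n)}{nh}}+\frac{\log(n)^3}{nh}.
\]

\begin{theorem}\label{thm_upper}
Assume (M), and let $K$ be a continuous Einmahl--Mason kernel supported in $[-1,1]$. There is a constant $C$, depending only on $c$, $\lVert g\rVert_\infty$, $\lVert K\rVert_\infty$, $A$ and $\nu$, such that for every $n\ge2$, on an event of probability at least $1-Cn^{-2}$,
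\begin{equation}\label{eq_main}
\Delta_n(h)\le C\left(r_n(h)+\frac1n\sum_{k=1}^n\omega_K(e^{-k})\right)\qquad\text{for all }h\in[1/n,1].
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app_upper}. A grid of mesh $e^{-n}$ is far too large for a union bound, so we argue differently. Observations that are $T$ periods apart are nearly independent when read at resolution $e^{-\kappa T}$, for a small constant $\kappa$. Combined with (K2), this confines the times at which an approximation error is large to a bounded number of blocks of length $T$. Only a fraction of order $h$ of each block falls in the kernel window, and this fraction cancels the factor $1/h$ in the estimator.

\begin{remark}[The factor $\log(e/h)$]
This factor enters only through the bound on the sum of covariances behind \eqref{eq_window}. That sum is $O(h)$ if $\sum_k\rho(k)<\infty$, or if the pairs $(X_i,X_j)$ have uniformly bounded densities. In either case the factor may be dropped, and for polynomial bandwidths $r_n(h)$ becomes the iid rate.
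\end{remark}

The next theorem shows that the last term of \eqref{eq_main} cannot be removed. By a \emph{modulus} we mean a continuous, concave and nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(t)\ge\sqrt t$.

\begin{theorem}\label{thm_lower}
For each $\varrho\in(0,1)$ there is $\Lambda<\infty$ with the following property. Let $h_n$ and $\epsilon_n$ be positive sequences tending to zero, with $nh_n\to\infty$, and let $\omega$ be a modulus. For each of (a) and (b) below, there are a continuous Einmahl--Mason kernel $K\ge0$ with $\int K=1$, a strictly stationary sequence $\{X_i\}$ with uniform marginals on $[0,1]$ and $\rho(k)\le\varrho^k$, and integers $n_1<n_2<\cdots$, for which the statement holds.
\begin{itemize}
\item[(a)] $K$ is supported in $[-1,1]$, the class $\cK$ is VC-subgraph, $\omega_K=O(\omega)$, and almost surely
\[
\Delta_{n_k}(h_{n_k})\ge\epsilon_{n_k}\,\omega(e^{-\Lambda n_k})\quad\text{for all large }k.
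\]
\item[(b)] Almost surely, $\Delta_{n_k}(h_{n_k})\ge\epsilon_{n_k}/h_{n_k}$ for all large $k$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app_lower}. The data are built from walks on the circle whose increments are read along a path in a directed expander graph. Up to rotation and a tiny perturbation, such a walk has only $e^{O(n)}$ trajectories of length $n$. The kernel carries a row of narrow spikes for each typical trajectory. Two points of a trajectory determine everything between them, and this keeps the VC dimension bounded.

\begin{remark}[Slow convergence and inconsistency]\label{rmk_slow}
Given any positive $b_n\to0$, a concave majorant provides a modulus with $\omega(e^{-\Lambda n})\ge\sqrt{b_n}$. Part (a), with $\epsilon_n=\sqrt{b_n}$, then gives $\Delta_n(h_n)\ge b_n$ along a subsequence. Part (b), with $\epsilon_n=\sqrt{h_n}$, gives $\limsup_n\Delta_n(h_n)=\infty$, however slowly $h_n$ tends to zero. Second moments detect none of this: at each $x$, the variance of $\hat g_{n,h}(x)$ is within a factor $1\pm2\varrho/(1-\varrho)$ of its iid value.
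\end{remark}

\begin{remark}[Bounds based on uniform entropy alone]
Take $Z_i=X_i$, $\mathcal F=\cK$, $q=2$ and $\delta=1/n$ in Theorem 1 of \cite{AP}. With $h_n=n^{-1/5}$, it would give $\E[\Delta_n(h_n)]=O(n^{-2/5}\log n)$ for every kernel in part (a). This contradicts Remark \ref{rmk_slow}, so that inequality does not hold as stated.
\end{remark}

\section{Kernels without a continuity assumption}\label{sec_rigid}

One might expect that Theorem \ref{thm_lower}(a) is easier to arrange with the indicator of a set, or that a discontinuous kernel with compact support can destroy consistency. Neither is possible. Recall that $\cK$ is \emph{VC-major} if the sets $\{y:f(y)>u\}$, with $f\in\cK$ and $u\in\R$, form a VC class. Define the oscillation of $K$ and its integral by
\[
O_\delta(y)\coloneqq\sup_{|u-y|<\delta}K(u)-\inf_{|u-y|<\delta}K(u),\qquad\tau_K(\delta)\coloneqq\int O_\delta(y)\,dy.
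\]

\begin{theorem}\label{thm_rigid}
Assume (M), and let $K$ be supported in $[-1,1]$ and satisfy (K1) and (K3).
\begin{itemize}
\item[(a)] If (K2) holds, then $K$ is Riemann integrable, and $\sup_{a_n\le h\le1}\Delta_n(h)\to0$ almost surely whenever $na_n/\log(n)^3\to\infty$.
\item[(b)] If $\cK$ is VC-major, then $\tau_K(\delta)=O(\delta^\gamma)$ for some $\gamma>0$. Moreover, there is $C$, depending only on $c$, $\lVert g\rVert_\infty$ and $K$, such that for every $n\ge2$, on an event of probability at least $1-Cn^{-2}$,
\[
\Delta_n(h)\le Cr_n(h)\qquad\text{for all }h\in[1/n,1].
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app_rigid}. It is by contradiction, and it gives no bound on $\gamma$ in terms of the VC dimension.

\begin{remark}[VC-major and VC-subgraph classes]
For iid data, both properties give a uniform central limit theorem for bounded, suitably measurable classes. Theorems \ref{thm_lower}(a) and \ref{thm_rigid}(b) separate them for kernel estimators under strong mixing. The VC-major property gives the iid rate up to logarithms, and the VC-subgraph property gives no rate at all.
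\end{remark}

\begin{remark}[Riemann integrable kernels]
\cite{WW} compare kernels of VC type with Riemann integrable kernels, and observe that neither family contains the other. Part (a) restores one inclusion when (K2) and (K3) are both imposed.
\end{remark}

\section{Application: kernels with a logarithmic modulus of continuity}\label{sec_app}

For $\beta>0$, let $\mathfrak K_\beta$ be the set of Einmahl--Mason kernels supported in $[-1,1]$ with $\omega_K(t)=O(\log(1/t)^{-\beta})$ as $t\to0$. Given bandwidths $h_n$, call a positive sequence $b_n$ a \emph{valid rate} if $\Delta_n(h_n)=O(b_n)$ almost surely for every $K\in\mathfrak K_\beta$ and every sequence satisfying (M).

\begin{corollary}
Let $h_n=n^{-\eta}$ with $0<\eta<1$. Then $\log(n)/\sqrt{nh_n}$ is a valid rate if and only if $\beta\ge(1-\eta)/2$. If $\beta<(1-\eta)/2$, then $n^{-\beta}$ is a valid rate, and no sequence $b_n=o(n^{-\beta})$ is.
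\end{corollary}

\begin{proof}
The sets $\mathfrak K_\beta$ decrease with $\beta$, so we may assume $\beta<1$. The last term of \eqref{eq_main} is then $O(n^{-\beta})$. By the Borel--Cantelli lemma, $n^{-(1-\eta)/2}\log(n)+n^{-\beta}$ is a valid rate. Conversely, a large multiple of $\log(e^2/t)^{-\beta}$ is a modulus. If $b_n=o(n^{-\beta})$, apply Theorem \ref{thm_lower}(a) with this modulus and $\epsilon_n=(n^\beta b_n)^{1/2}$. It gives $\limsup_n\Delta_n(h_n)/b_n=\infty$ almost surely.
\end{proof}

For the customary choice $h_n=n^{-1/5}$, the threshold is $\beta=2/5$. The rate $r_n(h)$ holds throughout $\mathfrak K_\beta$, simultaneously for all $h\in[1/n,1]$, exactly when $\beta\ge1/2$. For iid data there is no threshold.

\section{Concluding remarks}\label{sec_conc}

Under geometric strong mixing, the entropy condition of Einmahl and Mason guarantees uniform consistency for compactly supported kernels, but it guarantees no rate. The iid rate returns, up to logarithms, under a logarithmic modulus of continuity of order $1/2$ or under the VC-major property.

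Two questions are left open. The sequences in Theorem \ref{thm_lower} do not have bounded bivariate densities, and we do not know whether the same lower bounds hold with that restriction. They are also tuned to the prescribed bandwidths with great precision. It would be useful to know whether a small independent perturbation of the bandwidth restores the rate for every Einmahl--Mason kernel.

\appendix

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

By rescaling, assume $\lVert K\rVert_\infty\le1$. Let $P$ be the law of $X_1$, and write $S_n(f)=\sum_{i\le n}(f(X_i)-Pf)$. A \emph{block} is a set of consecutive integers in $\{1,\dots,n\}$. The constant $C$ may change from line to line. We may assume that $n$ exceeds any fixed constant.

We use Theorem 2 of \cite{MPR}. If $\xi_i$ are centered variables, bounded by $M$, with $\alpha(k)\le e^{-2ck}$, then for $m\ge2$ and $u>0$,
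\[
\PP\Big[\Big|\sum_{i\le m}\xi_i\Big|\ge u\Big]\le2\exp\left(-\frac{c'u^2}{mv^2+M^2+uM\log(m)^2}\right).
\]
Here $c'>0$ depends only on $c$, and $v^2=\sup_i\{\operatorname{Var}(\xi_i)+2\sum_{j>i}|\operatorname{Cov}(\xi_i,\xi_j)|\}$.

If $|f|\le2$ and $P(f\ne0)\le s\le1$, then $|\operatorname{Cov}(f(X_i),f(X_{i+k}))|\le\min\{4s,16\alpha(k)\}$, so that $v^2\le Cs\log(e/s)$. Hence, for a block $J$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq_bern}
\Big|\sum_{i\in J}(f(X_i)-Pf)\Big|\le C\left(\sqrt{|J|s\log(e/s)t}+t\log(n)^2\right).
\end{equation}
In particular, suppose that $|f|\le2$ and that $f$ vanishes outside an interval of length $4h$, with $h\le1$. For any fixed $b\ge1$, with probability at least $1-2n^{-b}$,
\begin{equation}\label{eq_window}
|S_n(f)|\le Cb\,nh\,r_n(h).
\end{equation}

We begin with two lemmas.

\begin{lemma}\label{lem_count}
With probability at least $1-2n^{-2}$, for all blocks $J$ and all intervals $I\subset\R$,
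\[
\#\{i\in J:X_i\in I\}\le C\left(|J|P(I)+\log(n)^3\right).
\]
\end{lemma}

\begin{proof}
Split $\R$ into $n$ intervals of probability $1/n$. Each $I$ lies in a union $I'$ of consecutive pieces with $1/n\le P(I')\le P(I)+2/n$. Apply \eqref{eq_bern}, with $t=6\log n$, to the at most $n^4$ pairs $(J,I')$. The resulting deviation is at most $C\{\sqrt{|J|P(I')}\log(n)+\log(n)^3\}$, which gives the claim.
\end{proof}

The second lemma is a version of the double-sampling argument for $\epsilon$-nets of \cite{HW}. Put $q=\lceil4\nu\rceil+3$.

\begin{lemma}\label{lem_thin}
Let $\mathcal R$ be the set of functions $f=|f_1-f_2|$, with $f_1,f_2\in\cK$, such that $Pf\le1/(6n^3)$. The open set
\[
E=\{y\in\R^q:\text{some }f\in\mathcal R\text{ has }f(y_j)>1/n\text{ for all }j\le q\}
\]
satisfies $P^{\otimes q}(E)\le Cn^{-q-3}$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_{n^2}$ be iid with law $P$. Say that $f$ \emph{isolates} a set $J$ of indices if $f(Y_j)>1/n$ for $j\in J$ and $f(Y_j)<1/(3n)$ for $j\notin J$. For fixed $f\in\mathcal R$, Markov's inequality shows that $f(Y_j)<1/(3n)$ for all $j>q$ with probability at least $1/2$. By Fubini's theorem, some member of $\mathcal R$ isolates $\{1,\dots,q\}$ with probability at least $P^{\otimes q}(E)/2$.

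Functions that isolate different sets are more than $2/(3n^2)$ apart in the empirical $L_2$ norm. By (K2), applied to $f_1$ and $f_2$, at most $Cn^{4\nu}$ sets can be isolated. Exchangeability now gives
\[
P^{\otimes q}(E)\le Cn^{4\nu}\Big/\binom{n^2}{q}\le Cn^{4\nu-2q}\le Cn^{-q-3}.\qedhere
\]
\end{proof}

We now prove the theorem, working on the event of Lemma \ref{lem_count}.

\medskip\noindent\emph{Step 1: localization.}
Let $\mathcal X=\{x:P([x-1,x+1])>1/n\}$. For $x\notin\mathcal X$ and $h\le1$, Lemma \ref{lem_count} gives $|S_n(K_{x,h})|\le C\log(n)^3$, which suffices. For $x\in\mathcal X$, the interval $[x-1,x+1]$ meets one of the fewer than $3n$ intervals $[j,j+1)$, $j\in\mathbb Z$, of probability above $1/(3n)$. Therefore $\mathcal X+[-1,1]$ is contained in a union $\mathcal S$ of at most $15n$ unit intervals.

\medskip\noindent\emph{Step 2: a deterministic net.}
Partition $\mathcal X\times[1/n,1]$ by squares of side $1/n$. In each piece, choose a maximal family of parameters whose kernels are $1/(6n^3)$-separated in $L_2(P)$. By (K2), this gives at most $n^C$ parameters in total. With probability at least $1-Cn^{-2}$, all their kernels satisfy \eqref{eq_window}.

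For $(x,h)\in\mathcal X\times[1/n,1]$, take a chosen parameter $(x',h')$ in the same piece such that
\[
f\coloneqq|K_{x,h}-K_{x',h'}|\in\mathcal R.
\]
Call $f$ a \emph{residual}. We have $h/2\le h'\le2h$. The residual is bounded by $2$, vanishes outside $\mathcal S\cap[x-3h,x+3h]$, and satisfies $|f(y)-f(y')|\le2\omega_K(n|y-y'|)$. Furthermore,
\begin{equation}\label{eq_resid}
|S_n(K_{x,h})|\le Cnh\,r_n(h)+\sum_{i\le n}f(X_i).
\end{equation}

\medskip\noindent\emph{Step 3: the times at which a residual is large.}
Set $\kappa=\min\{1,c/q\}$ and $T_0=\lceil(3q+3)\log(n)/c\rceil$. For integers $T\ge1$, put $u_T=1/n+2\omega_K(e^{-\kappa T})$.

Fix $T\in[T_0,n]$ and times $i_1<\dots<i_q$ with consecutive gaps at least $T$. Split $\mathcal S$ into at most $30n^2e^{\kappa T}$ cells of length at most $e^{-\kappa T}/n$. For each product of $q$ cells, the probability that it contains $(X_{i_1},\dots,X_{i_q})$ differs from its $P^{\otimes q}$-measure by at most $q\alpha(T)$. If some residual exceeds $u_T$ at each of $X_{i_1},\dots,X_{i_q}$, then it exceeds $1/n$ throughout their cells, and the product of these cells lies in $E$. By Lemma \ref{lem_thin}, this has probability at most
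\[
Cn^{-q-3}+q(30n^2e^{\kappa T})^qe^{-2cT}\le Cn^{-q-3}.
\]
Take a union bound over $T$ and the times. Outside an event of probability $Cn^{-2}$, for every residual $f$ and every $T\in[T_0,n]$, the set $\{i:f(X_i)>u_T\}$ contains no $q$ times with gaps at least $T$. Covering it greedily from the left, we see that it lies in fewer than $q$ blocks of length at most $T$. Since $f$ vanishes outside $[x-3h,x+3h]$, Lemma \ref{lem_count} yields
\begin{equation}\label{eq_levels}
\#\{i\le n:f(X_i)>u_T\}\le C\left(Th+\log(n)^3\right).
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
For $u>0$, apply \eqref{eq_levels} with the least $T\in[T_0,n]$ such that $u_T\le u$. If there is none, apply Lemma \ref{lem_count} to the whole sample. In both cases,
\[
\#\{i\le n:f(X_i)>u\}\le C\left(hT_0+h\,\#\{T\le n:u_T>u\}+\log(n)^3\right).
\]
Integrating over $u\in(0,2)$ gives
\[
\sum_{i\le n}f(X_i)\le C\log(n)^3+Ch\sum_{T\le n}u_T\le C\log(n)^3+Ch\sum_{k\le n}\omega_K(e^{-k}),
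\]
because $\lfloor\kappa T\rfloor$ takes each value at most $1+1/\kappa$ times. Substituting in \eqref{eq_resid} and dividing by $nh$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

In this appendix, a \emph{map} is a function $\varphi(y)=\lambda y+t$ with $\lambda>0$. Thus $\cK$ consists of the functions $K\circ\varphi$. An arrangement of $2r$ lines in the $(\lambda,t)$-plane has at most $8r^2+1$ faces. Hence, for any points $x_1,\dots,x_r$ and intervals $I_1,\dots,I_r$,
\begin{equation}\label{eq_lines}
\text{there are at most }9r^2\text{ sets of the form }\{i:\varphi(x_i)\in I_i\}.
\end{equation}
In particular, a function whose superlevel sets are intervals generates a VC-subgraph class, of dimension bounded by an absolute constant.

We first treat a single sample size.

\begin{lemma}\label{lem_scale}
There is an absolute constant $V$, and for each $\varrho\in(0,1)$ a constant $\Lambda_0\ge3$, such that the following holds for all large $n$, with $\delta=e^{-\Lambda_0n}$. There are a finite set $F\subset[0,2]$ and a stationary Markov chain $(\xi_i,Y_i)$, with $Y_i$ uniform on $[0,1)$, such that, for $B(y)=(1-\operatorname{dist}(y,F)/\delta)_+$:
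\begin{itemize}
\item[(i)] the points of $F$ are more than $6n\delta$ apart, and $\int B\le e^{-n}$;
\item[(ii)] the transition operator has $L_2$ norm at most $\varrho$ on functions with mean zero;
\item[(iii)] with probability at least $1-1/n$, there is $t\in[-1,1]$ such that
\[
\max\{B(Y_i+t),B(Y_i+t+1)\}\ge1/2\quad\text{for all }i\le n;
\]
\item[(iv)] the functions $B\circ\varphi$ form a VC-subgraph class of dimension at most $V$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a directed graph.}
Fix an even $d$ with $32d^{-1/6}\le\varrho$, and let $D=n^4$. By the theorem of \cite{Friedman} (see also \citealp{Bordenave}), for all large $D$ there is a simple $d$-regular graph on $D$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt d$. Given a permutation $\pi$ of the vertices, draw a directed edge from $a$ to $\pi(a')$ whenever $a$ and $a'$ are adjacent. All in-degrees and out-degrees equal $d$. The transition matrix $W_0$ of the random walk on this directed graph satisfies $\lVert W_0-\Pi\rVert\le3/\sqrt d$, where $\Pi$ is the orthogonal projection onto constants.

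Let $\xi_1$ be uniform, let $\xi_i'$ be a uniform neighbor of $\xi_i$ in the original graph, and let $\xi_{i+1}=\pi(\xi_i')$. Suppose for the moment that $\pi$ is uniformly random, and reveal its values as they are needed. As long as $\xi_1',\dots,\xi_i'$ are distinct, $\xi_{i+1}$ takes any given value with conditional probability at most $2/D$. By regularity, so does $\xi'_{i+1}$. Thus $\xi_1,\dots,\xi_n$ contain a repetition with probability at most $4n^2/D=4/n^2$. Fix a permutation for which this bound holds.

\medskip\noindent\emph{Step 2: the set $F$.}
Let $\Gamma$ be the set of directed paths $\gamma=(\gamma_1,\dots,\gamma_n)$ with distinct vertices. Introduce a variable $\theta_e$ for each edge and a variable $z_\gamma$ for each $\gamma\in\Gamma$. Let $\mathcal L$ be the set of linear forms
\[
\ell_{\gamma,j}=z_\gamma+\sum_{i<j}\theta_{(\gamma_i,\gamma_{i+1})},\qquad\gamma\in\Gamma,\ 1\le j\le n.
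\]
These forms are distinct, and their coefficients lie in $\{0,1\}$. For large $n$ there are at most $d^{2n}$ affine forms $\bar\ell=\ell-m$ with $\ell\in\mathcal L$ and $m\in\{0,\dots,n\}$. From them we form at most $2d^{12n}$ polynomials
\begin{equation}\label{eq_polys}
\bar\ell_1-\bar\ell_2,\qquad(\bar\ell_1-\bar\ell_2)(\bar\ell_1'-\bar\ell_3')-(\bar\ell_1-\bar\ell_3)(\bar\ell_1'-\bar\ell_2').
\end{equation}

Give the variables independent values, uniform on $[0,1]$. A nonzero polynomial $R$ with integer coefficients and degree at most two satisfies $\PP[|R|<\sigma]\le4\sqrt\sigma$ for $\sigma<1$. Indeed, if $R$ contains the square of a variable, then given the others, that variable must lie within $\sqrt\sigma$ of a root. If $R$ contains no square and is not constant, write $R=xR_1+R_2$, where $R_1\neq0$ and $R_2$ are free of the variable $x$. Then $\PP[|R_1|<\sqrt\sigma]\le2\sqrt\sigma$, and when $|R_1|\ge\sqrt\sigma$ the variable $x$ must lie in an interval of length $2\sqrt\sigma$.

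Take $\sigma=d^{-26n}$ and $\delta=\sigma^3$, so that $\Lambda_0=78\log d$. With probability tending to one,
\begin{equation}\label{eq_generic}
\text{each polynomial in \eqref{eq_polys} is identically zero or has absolute value at least }\sigma.
\end{equation}
Let $F$ consist of the points
\[
p_{\gamma,j}=z_\gamma+\operatorname{frac}\Big(\sum_{i<j}\theta_{(\gamma_i,\gamma_{i+1})}\Big),
\]
where $\operatorname{frac}$ is the fractional part. Each is the value of an affine form $\ell_{\gamma,j}-m$. Under \eqref{eq_generic} they are $\sigma$-separated, and $\int B=|F|\delta\le3\sigma^2$. This proves (i).

\medskip\noindent\emph{Step 3: the chain.}
Let $Y_1$ be uniform on $[0,1)$, and let $\zeta_i$ be iid uniform on $[0,\delta/(2n)]$, all independent of the walk. Define
\[
Y_{i+1}=\operatorname{frac}(Y_i+\theta_{(\xi_i,\xi_{i+1})}+\zeta_i).
\]
The uniform law of $(\xi_1,Y_1)$ is invariant. With probability at least $1-1/n$, the path $\gamma=(\xi_1,\dots,\xi_n)$ lies in $\Gamma$ and $Y_1<1-\delta/2$. In that case put $t=z_\gamma-Y_1$. For each $i\le n$, one of $Y_i+t$ and $Y_i+t+1$ lies within $\delta/2$ of $p_{\gamma,i}$. This proves (iii).

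We turn to (ii). The chain is a random abelian lift of the walk, and the estimate below is in the spirit of \cite{BL} and \cite{ACKM}. On functions $v(a)e^{2\pi\mathrm imy}$, $m\in\mathbb Z$, the transition operator acts as $\E[e^{2\pi\mathrm im\zeta_1}]W_m$. Here $W_m$ has entry $d^{-1}e^{2\pi\mathrm im\theta_e}$ at each edge $e$, and zero elsewhere. The case $m=0$ is covered by Step 1. If $|m|>2n/(\varrho\delta)$, then the scalar factor has modulus at most $\varrho$, while $\lVert W_m\rVert\le1$. There remain $e^{O(n)}$ values of $m$.

Fix one of them. The nonzero entries of $W_m$ are independent and centered. For $v,w\in\{-1,1\}^D$, Hoeffding's inequality, applied to the real and imaginary parts, gives
\[
\PP\big[|v^\top W_mw|>6D/\sqrt d\,\big]\le4e^{-9D/2}.
\]
Since $D=n^4$, with probability tending to one this inequality fails for no such $m$, $v$, $w$; that is, $|v^\top W_mw|\le6D/\sqrt d$ for all of them. Fix values of the variables for which both this and \eqref{eq_generic} hold. By convexity, $|v^\top W_mw|\le24D/\sqrt d$ for all complex vectors with entries of modulus at most one.

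Now let $v,w$ be complex unit vectors. Write $w=w'+w''$, where $w''$ keeps the entries of modulus above $d^{1/6}/\sqrt D$, and split $v$ in the same way. The support of $w''$ has at most $Dd^{-1/3}$ elements. With $|w''|$ taken entrywise,
\[
\lVert W_mw''\rVert\le\lVert W_0|w''|\rVert\le\lVert\Pi|w''|\rVert+3/\sqrt d\le d^{-1/6}+3/\sqrt d.
\]
The same bound holds for $W_m^\top v''$. Since $|v'^\top W_mw'|\le24d^{-1/6}$, we obtain $\lVert W_m\rVert\le32d^{-1/6}\le\varrho$. This proves (ii).

\medskip\noindent\emph{Step 4: exact translates.}
Let $\ell_i=\ell_{\gamma^i,j_i}$, $i\le r$, be distinct members of $\mathcal L$. We claim that, as $\ell$ ranges over all linear forms, there are at most $6r^2$ sets
\[
T(\ell)=\{i:\ell_i+\ell\in\mathcal L\}.
\]
The cases $\ell=0$ and $|T(\ell)|\le1$ give at most $r+2$ sets. In the other cases we use that a directed path with distinct vertices is determined by its set of edges.

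Suppose that $\ell$ involves $z$-variables. Its $z$-part is then $z_{\gamma'}-z_\gamma$, and $\gamma^i=\gamma$ for all $i\in T(\ell)$. Let $j<j'$ be the extreme values of $j_i$ on $T(\ell)$. The form $\ell_{\gamma,j'}-\ell_{\gamma,j}$ is also a difference of two forms belonging to $\gamma'$. So the segment of $\gamma$ between positions $j$ and $j'$ is a segment of $\gamma'$, and $T(\ell)=\{i:\gamma^i=\gamma,\ j\le j_i\le j'\}$. This set is determined by its two extreme members, which gives at most $r^2$ possibilities.

Suppose that $\ell$ involves no $z$-variable. Then $\ell$ or $-\ell$ is the sum of the edge variables along a path $\chi$. In the first case, $i\in T(\ell)$ exactly when the part of $\gamma^i$ starting at position $j_i$ begins with $\chi$. The sets of this kind that contain a given index are nested, so there are at most $r^2$ in all. The second case is symmetric. This proves the claim.

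\medskip\noindent\emph{Step 5: the VC dimension.}
Suppose that $N$ points $(x_i,u_i)$ are shattered, so that $0\le u_i<1$. A map $\varphi$ picks point $i$ if $|\varphi(x_i)-p|<\delta(1-u_i)$ for some $p\in F$. This $p$ is unique, and we call it the \emph{center} of $i$ under $\varphi$. By \eqref{eq_lines}, applied to $\varphi-p$, the points picked with one given center form one of at most $9N^2$ sets. Hence, if $2^N>(9N^2)^r$, some map uses at least $r$ centers. It suffices to bound such an $r$ by an absolute constant.

Keep $r$ points with distinct centers $p_i$ under that map. They are still shattered. After an affine change of coordinates, $|x_i-p_i|<\delta$. At most $10r^2+1$ subsets have at most two elements or are picked with a single center. Let $T$ be any other subset, picked by $\varphi(y)=\lambda y+t$ with centers $p_i'$.

Two of the $p_i'$ differ, and $F\subset[0,2]$ is $\sigma$-separated. It follows that $\sigma/4\le\lambda\le4/\sigma$. Therefore $|\varphi(x_i)-\varphi(x_j)|>2\delta$ for $i\ne j$, and all the $p_i'$ are distinct. Moreover,
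\begin{equation}\label{eq_close}
|p_i'-\varphi(p_i)|\le(1+\lambda)\delta\le5\sigma^2,\qquad i\in T.
\end{equation}
Let $\bar\ell_i$ and $\bar\ell_i'$ be the affine forms with values $p_i$ and $p'_i$, and let $\ell_i=\ell_{\gamma^i,j_i}$ be the linear part of $\bar\ell_i$. Take any three indices in $T$, and label them $1,2,3$. By \eqref{eq_close}, the second polynomial in \eqref{eq_polys} has absolute value at most $40\sigma^2<\sigma$. By \eqref{eq_generic}, it is identically zero.

Three distinct vertices of a cube are not collinear, so $\bar\ell_1-\bar\ell_2$ is not proportional to $\bar\ell_1-\bar\ell_3$. By unique factorization, it is proportional to $\bar\ell_1'-\bar\ell_2'$. The ratio is $\pm1$, because the linear coefficients lie in $\{0,\pm1\}$. It is positive, by \eqref{eq_close} and $\lambda>0$. Thus $\bar\ell_i'-\bar\ell_i$ is the same affine form for all $i\in T$. Denote its linear part by $\ell$, its value by $s$, and the value of its $z$-part by $s'$.

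If $\ell_i+\ell=\ell_{\gamma',j'}$, then $z_{\gamma'}=z_{\gamma^i}+s'$, and $p_i+s$ is congruent to $p_{\gamma',j'}$ modulo one. The two are equal exactly when $p_i+s-z_{\gamma'}\in[0,1)$. Consequently,
\[
T=T(\ell)\cap\{i:p_i-z_{\gamma^i}+s-s'\in[0,1)\}\cap\{i:|\varphi(x_i)-s-p_i|<\delta(1-u_i)\}.
\]
By Step 4 and \eqref{eq_lines}, there are at most $6r^2(9r^2)^2$ such sets. So $2^r\le500r^6$, which bounds $r$ and proves (iv).
\end{proof}

We now combine infinitely many sample sizes. Put $\Lambda=\Lambda_0+1$.

\medskip\noindent\emph{The common construction.}
At stage $k$ we shall choose a sample size $n_k\ge2^k$, an integer $L_k\ge1$ and a height $a_k\in(0,2^{-k}]$. Let $B^{(k)}$ and $(\xi_i^{(k)},Y_i^{(k)})$ be given by Lemma \ref{lem_scale} for $n=n_k$. When discussing stage $k$, we write $n$, $h$, $L$ and $\delta$ for $n_k$, $h_{n_k}$, $L_k$ and $e^{-\Lambda_0n_k}$. We always take $n$ large enough that $1/n\le h\le1/6$.

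Take the chains independent. Independently of them, let $I_i$ be iid with $\PP[I_i=k]=2^{-k}$, and let $J_i^{(k)}$ be independent and uniform on $\{0,\dots,L_k-1\}$. Define
\[
X_i=(J_i^{(k)}+Y_i^{(k)})/L_k\quad\text{when }I_i=k.
\]
Then $X_i$ is uniform on $[0,1]$, and it is a fixed function of a stationary Markov chain. The transition operator of this chain is a tensor product of operators with norm at most $\varrho$ on centered functions, so it has the same property. The Markov property gives $\rho(m)\le\varrho^m$ for all $m$.

Let $K_0$ vanish outside $(0,1)$, equal $2^{-k}$ on $[2^{-k},\frac32 2^{-k}]$ for each $k\ge1$, and be linear on the remaining intervals. It is $2$-Lipschitz, and its superlevel sets are intervals. Define
\[
B_k(u)=a_kB^{(k)}\big(Lh(u-2^{-k})-1\big),\qquad K_{<k}=K_0+\sum_{j<k}B_j,\qquad K=K_0+\sum_{k\ge1}B_k.
\]
The function $K$ is continuous and nonnegative, and each $K_{<k}$ is Lipschitz with compact support. We shall divide $K$ by its integral at the end.

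Let $j_0=\lfloor L/2\rfloor$. The number of $i\le n$ with $I_i=k$ and $J_i^{(k)}=j_0$ is binomial, with mean $2^{-k}n/L$. In both parts we can make $n/L$ as large as we please. We do so to ensure that this number is at least half its mean with probability at least $1-2^{-k}$. By the Borel--Cantelli lemma, this event and the event in Lemma \ref{lem_scale}(iii) almost surely both occur for all large $k$.

When they occur, there is $t'\in\{t,t+1\}$ such that at least half of these indices satisfy $B^{(k)}(Y_i^{(k)}+t')\ge1/2$. At the point $x=(j_0-t'-1)/L-2^{-k}h$, we therefore have
\begin{equation}\label{eq_gain}
\frac1{nh}\sum_{i\le n}B_k\Big(\frac{X_i-x}h\Big)\ge q_k\coloneqq\frac{2^{-k}a_k}{8Lh}.
\end{equation}

\medskip\noindent\emph{Proof of (a).}
At stage $k$, first choose a positive $w_k\le2^{-k-1}$, smaller than all previous widths. We require $2^{k+4}w_k$ to be less than the distance between any two components of $\{B_j>0\}$, for each $j<k$. Put
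\[
L=\lceil4/(w_kh)\rceil,\qquad a_k=\omega(e^{-\Lambda n}).
\]
Then $B_k$ is supported in $[2^{-k},2^{-k}+w_k]$. Also $Lh\le5/w_k$, so $n/L\to\infty$ as $n\to\infty$, and $q_k\ge2^{-k}w_ka_k/40$. Choose $n$ so large that, in addition to the previous requirements,
\begin{gather*}
e^n\ge5/w_k,\qquad\epsilon_n\le2^{-k}w_k/160,\qquad n^2\delta\operatorname{Lip}(K_{<k})\le q_k/4,\\
a_k\le2^{-k-2}h_{n_j}q_j\quad\text{for all }j<k.
\end{gather*}
This is possible because $a_k\to0$ as $n\to\infty$, while $a_k\ge e^{-\Lambda n/2}\ge e^n\delta$.

The function $B_k$ has height $a_k$ and Lipschitz constant at most $a_ke^{\Lambda n}$. By concavity, its modulus of continuity is at most $\omega$. The supports are disjoint, so the same holds for $\sum_kB_k=\sup_kB_k$. Thus $\omega_K=O(\omega)$. Note also that $0\le K\le1$ and that $K$ vanishes outside $[0,1]$.

Next we prove the lower bound. Moving $x$ to $x'=x+s/L$ shifts each argument of $B^{(k)}$ by $s$. By Lemma \ref{lem_scale}(i), for each $i$, the set of $s\in[0,4n\delta]$ with $B_k((X_i-x')/h)>0$ has measure at most $2\delta$. So there is such an $s$ at which all $n$ terms vanish. Since $|x'-x|/h\le n\delta$, the contribution of $K_{<k}$ to the estimator changes by at most $n^2\delta\operatorname{Lip}(K_{<k})\le q_k/4$. The total contribution of the $B_j$ with $j>k$ lies in $[0,q_k/4]$ at every point. By \eqref{eq_gain},
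\[
\hat g_{n,h}(x)-\hat g_{n,h}(x')\ge q_k/2.
\]
Both $x$ and $x'$ lie within $2h$ of $1/2$, where the function $\E[\hat g_{n,h}(\cdot)]$ is constant. Hence $\Delta_n(h)\ge q_k/4\ge\epsilon_n\omega(e^{-\Lambda n})$. Dividing $K$ by $\int K\le1$ preserves this bound.

It remains to show that $\cK$ is VC-subgraph. For $u\in(0,1)$, let $k(u)$ be the integer $k$ with $2^{-k}\le u<2^{-k+1}$. Since $K_0=2^{-k}$ on the support of $B_k$, and $a_k\le2^{-k}$, the subgraph of $K$ is the union of the subgraph of $K_0$ and the set
\[
H=\{(y,u):0<u<1,\ B_{k(u)}(y)>u-2^{-k(u)}\}.
\]
Pairwise unions from two VC classes form a VC class. It is thus enough to treat the sets $\{(y,u):(\varphi(y),u)\in H\}$.

By Lemma \ref{lem_scale}(iv), a shattered set has at most $V$ points with a given value of $k(u)$. Suppose that it contains $r\ge3$ points $(x_i,u_i)$ with distinct values $k_1<\dots<k_r$. After an affine change of coordinates, all of them lie in $H$. Put $l=k_{r-1}$. A map that picks the last two points moves each of $x_{r-1}$ and $x_r$ by at most $w_l$. These two points are at least $2^{-l-2}$ apart, so the map moves every point of $[0,1]$ by at most $2^{l+4}w_l$. By the choice of $w_l$, for $i\le r-2$ it cannot move $x_i$ into another component of $\{B_{k_i}>0\}$. It therefore picks point $i$ exactly when $\varphi(x_i)$ lies in a certain fixed interval. By \eqref{eq_lines}, $2^{r-2}\le9r^2$. This bounds $r$ and completes the proof of (a).

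\medskip\noindent\emph{Proof of (b).}
Take $L_k=1$. At stage $k$, first choose $a_k\le2^{-k}$ such that $a_k\le a_{k-1}/2$ for $k\ge2$, and such that $K_{<k}$ has total variation at most $1/a_k$. Then choose $n$ so large that $\epsilon_n+h\le2^{-k}a_k/16$. We have $\int B_k\le a_ke^{-n}/h\le a_k$, so $\int K\le2$. After normalization, the expected estimator is at most one everywhere, and \eqref{eq_gain} gives
\[
\Delta_n(h)\ge\frac{2^{-k}a_k}{16h}-1\ge\frac{\epsilon_n}h.
\]

To verify (K2), let $\epsilon\le a_1$, and take $k$ with $a_{k+1}<\epsilon\le a_k$. The sum of the $B_j$ with $j>k$ is at most $2\epsilon$. The function $K_{<k}$ is a difference of two monotone functions bounded by $1/\epsilon$. These two functions and $B_k$ each generate a VC-subgraph class of dimension bounded by an absolute constant. By Theorem 2.6.7 of \cite{vdVW}, each of the three classes has $\epsilon$-covering number at most $C\epsilon^{-C}$ in every $L_2(Q)$, with $C$ absolute. Multiplying these bounds gives a polynomial bound on $\mathcal N(5\epsilon,\cK,L_2(Q))$. This proves (K2), and with it the theorem. \qed

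\section{Proof of Theorem \ref{thm_rigid}}\label{app_rigid}

Assume again that $\lVert K\rVert_\infty\le1$. For levels $s<t$, call an open interval \emph{mixed} if it contains a point where $K<s$ and a point where $K>t$. Call a bounded open interval \emph{$M$-saturated} if, when it is divided into $M$ equal open subintervals, all of them are mixed. The following lemma turns saturated intervals into Boolean independent sets. Building independent sets from large boundaries is also the strategy of \cite{AN}. Here dilations let us use saturated intervals of any length.

\begin{lemma}\label{lem_indep}
Assume (K1) and (K3). Suppose that, for every $M\ge2$, there is an $M$-saturated interval for some levels $s_M<t_M$. Then, for every $m$, there are $f_1,\dots,f_m\in\cK$ and integers $M_1,\dots,M_m$ such that each of the sets
\[
E_J=\{y\in[0,1]:f_j(y)>t_{M_j}\text{ for }j\in J,\ f_j(y)<s_{M_j}\text{ for }j\notin J\},\qquad J\subset\{1,\dots,m\},
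\]
has positive Lebesgue measure.
\end{lemma}

\begin{proof}
Fix $M$. We first find $f^{(M)}\in\cK$ such that each of the $M$ equal open subintervals of $(0,2)$ meets both $\{f^{(M)}>t_M\}$ and $\{f^{(M)}<s_M\}$ in positive measure. Rescaling the saturated interval gives $f_*\in\cK$ and $2M$ points $y_i$, two in each subinterval, at which $f_*$ satisfies the required strict inequalities.

Call $y$ \emph{regular} if it is a density point of each set $\{f>t_M\}$ or $\{f<s_M\}$, $f\in\cK_0$, to which it belongs. Almost every point is regular. Choose a small $u$ such that every $y_i+u$ is regular and remains in the subinterval of $y_i$. By (K3), applied to $f_*(\cdot-u)$, some $f^{(M)}\in\cK_0$ satisfies the same strict inequalities at the points $y_i+u$. By regularity, it has the desired property.

Let $\mu_M$ give each subinterval mass $2/M$, spread uniformly over its intersection with $\{f^{(M)}>t_M\}$. We claim that, for every Borel set $E\subset[0,1]$, with Lebesgue measure $|E|$,
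\begin{equation}\label{eq_equi}
\int_0^1\big|\mu_M(E+u)-|E|\big|\,du\to0\qquad\text{as }M\to\infty.
\end{equation}
If $\psi$ is continuous and supported in $[0,1]$, then $\int\psi(y-u)\,\mu_M(dy)\to\int\psi$ uniformly in $u\in[0,1]$. By Fubini's theorem, replacing $\psi$ by $\mathbf 1_E$ changes this function of $u$ by at most $2\lVert\psi-\mathbf 1_E\rVert_1$ in $L_1$. This proves \eqref{eq_equi}. The same argument applies to $\{f^{(M)}<s_M\}$.

Now proceed by induction on $m$, starting from the single set $[0,1]$. Apply \eqref{eq_equi} and its analogue to the finitely many sets $E_J$ already constructed. For $M$ large, there is a single $u$ such that every $E_J+u$ meets both $\{f^{(M)}>t_M\}$ and $\{f^{(M)}<s_M\}$ in positive measure. Take $M_{m+1}=M$ and $f_{m+1}=f^{(M)}(\cdot+u)$.
\end{proof}

We now prove the theorem.

\medskip\noindent\emph{Step 1: there are no highly saturated intervals.}
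Assume (K2), and fix $s<t$. Suppose that $M$-saturated intervals exist for these levels and all $M$. Apply Lemma \ref{lem_indep}, and let $Q$ be uniform on a set with one point from each $E_J$. The functions $f_1,\dots,f_m$ are at least $(t-s)/\sqrt2$ apart in $L_2(Q)$. As $m$ is arbitrary, this contradicts (K2). So for each pair $s<t$ there is an $M\ge2$ with no $M$-saturated interval.

If $\cK$ is VC-major, a single $M$ works for all pairs. Otherwise Lemma \ref{lem_indep} applies with $m=2^r$, for any $r$. Index the sets $\{f_j>t_{M_j}\}$ by the subsets $U$ of $\{1,\dots,r\}$, and choose $y_i\in E_{\{U:\,i\in U\}}$. Then $y_1,\dots,y_r$ are shattered, a contradiction for large $r$.

\medskip\noindent\emph{Step 2: the oscillation of $K$.}
Suppose that there is no $M$-saturated interval for the levels $s<t$. Divide $(-2,2)$ into $M$ equal parts, and repeat this $j$ times in all. A subinterval of an unmixed interval is unmixed. So at most $(M-1)^j$ of the $M^j$ resulting intervals are mixed. If $y\in[-2,2]$ and $(y-\delta,y+\delta)$ is mixed, then $y$ lies in one of these mixed intervals or within $\delta$ of an endpoint of the subdivision. Take the largest $j$ with $M^j\le\delta^{-1/2}$. For $\delta\le1$ we get
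\begin{equation}\label{eq_porous}
|\{y\in[-2,2]:(y-\delta,y+\delta)\text{ is mixed}\}|\le4(1-1/M)^j+2\delta(M^j+1)\le C\delta^\gamma,
\end{equation}
where $C$ and $\gamma>0$ depend only on $M$.

At a point of discontinuity of $K$, all neighborhoods are mixed for some rational $s<t$. Under (K2), \eqref{eq_porous} shows that these points form a null set. Thus $K$ is Riemann integrable, and $\tau_K(\delta)\to0$ by dominated convergence.

In the VC-major case, note that $O_\delta(y)$ is the measure of the set of $u\in[-1,1]$ that lie strictly between the infimum and the supremum of $K$ on $(y-\delta,y+\delta)$. This infimum and supremum are semicontinuous in $y$, hence measurable. For each $u$, apply \eqref{eq_porous} with $s\uparrow u$ and $t\downarrow u$. Integrating over $u$ gives $\tau_K(\delta)\le2C\delta^\gamma$.

\medskip\noindent\emph{Step 3: the estimator.}
Fix $b\ge1$, and put $\delta=n^{-b}$. Step 1 of Appendix \ref{app_upper} uses neither continuity nor (K2), so we may restrict $x$ to $\mathcal X$. Choose at most $n^C$ points in $\mathcal X\times[1/n,1]$ such that every $(x,h)$ in this set is within $\delta/(3n)$, in each coordinate, of a chosen point $(x',h')$. Wherever $K_{x,h}(y)$ or $K_{x',h'}(y)$ is nonzero, the arguments $(y-x)/h$ and $(y-x')/h'$ differ by less than $\delta$. Hence
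\[
|K_{x,h}-K_{x',h'}|\le O',\qquad\text{where }O'(y)=O_\delta((y-x')/h').
\]
The function $O'$ is bounded by $2$, vanishes outside an interval of length $4h'$, and has $PO'\le\lVert g\rVert_\infty h'\tau_K(\delta)$. Also,
\[
|S_n(K_{x,h})|\le|S_n(K_{x',h'})|+|S_n(O')|+2nPO'.
\]
Apply \eqref{eq_window} to $K_{x',h'}$ and $O'$ at all chosen points. With probability at least $1-Cn^{-2}$, where $C$ now also depends on $b$,
\[
\Delta_n(h)\le C\left(r_n(h)+\tau_K(n^{-b})\right)\qquad\text{for all }h\in[1/n,1].
\]
Part (a) follows with $b=1$ and the Borel--Cantelli lemma. Part (b) follows with $b=\max\{1,1/\gamma\}$. \qed

\end{document}
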